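# A note on the convergence of the SDDP algorithm with dependent noise, unbounded states and unbounded cuts

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the Stochastic Dual Dynamic Programming algorithm (SDDP), with exact conditional expectations, for convex stochastic control problems with a finite horizon and a finite value. The costs are lower semicontinuous, bounded below and level-bounded in the control. The noise may be continuous, unbounded and dependent in time, and scenarios may be drawn from any law that dominates the true one. We prove that the lower bound converges almost surely to the optimal value if the attainable states lie in locally polyhedral sets on which the Bellman functions are finite. Along almost every scenario, all cluster points of the simulated trajectories are then optimal. Neither the states nor the slopes of the cuts need be bounded. Locally polyhedral sets are the only closed convex state sets that guarantee convergence, and outside this class we give an example of failure in which every minimizer and every subgradient used is unique. We also propose a penalized variant whose lower bound converges without any assumption on recourse or on the state sets. In both convergence results, if the optimal decisions are unique, the simulated controls and states converge in probability to the optimal ones. No rate is claimed.

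**Keywords** Dynamic programming, epi-convergence, locally polyhedral sets, relatively complete recourse, convergence of distributions

**Mathematics Subject Classification** 90C15 · 90C39

## 1 Introduction

The SDDP algorithm of Pereira and Pinto [14] approximates the Bellman functions of a convex stochastic program from below. It simulates the current policy along a random scenario and adds cuts at the visited states. For finitely supported noise, almost sure convergence is proved in [16] for linear problems and in [7,8] for convex ones, and iteration bounds are given in [11,20]. Barty [2] treated stagewise independent noise with a general bounded distribution. He obtained the convergence of the approximations, of the policies and of the state distributions. His proof requires strictly convex costs, data continuous in the noise, relatively complete recourse, bounded subgradients, compact locally simplicial domains, and a sampling law equivalent to the true one.

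The strongest later results we know for general distributions are those of Forcier and Leclère [5] and of Leclère [12], whose bounds for random sampling are polynomial in the horizon. They assume stagewise independence, compact state sets and Lipschitz approximations. On finite trees, recourse assumptions can be avoided by feasibility cuts in the linear case [8], or by a penalization that is assumed to be exact [20]. Versions of SDDP for dependent noise are formulated in [15] for finite Markov chains and in [13] in a general convex setting.

This note asks which of these hypotheses convergence requires. For the algorithm of [2], relatively complete recourse on locally polyhedral sets is enough. Compactness, strict convexity, continuity in the noise and bounds on the noise or the subgradients can all be dropped, and so can stagewise independence if the cuts are conditional on the past noise. We show that the polyhedral condition is sharp. We then remove it, together with the recourse assumption, by a penalization that need not be exact. Our results are qualitative: where the bounds of [5,12] apply, they also give a speed of convergence.

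Section 2 presents the problem and its Bellman operators, and Section 3 describes the two algorithms. Section 4 contains the analysis and the counterexamples, and ends with the main theorems. Section 5 comments on their scope.

## 2 General framework

We write $|\cdot|$ for the Euclidean norm, $\delta_K$ for the function equal to $0$ on $K$ and $+\infty$ elsewhere, and lsc for lower semicontinuous. We use the convention $(+\infty)\cdot 0=0$.

Let $g^k$ be lsc functions increasing to $g$, and let $y^k\to y$ along an infinite set of indices. Then, along this set,
$$\liminf_k g^k(y^k)\ge g(y), \tag{1}$$
because the left side is at least $\liminf_k g^j(y^k)\ge g^j(y)$ for each $j$.

**Definition 1** *A convex set $K\subset\mathbb R^d$ is locally polyhedral if $K\cap[-R,R]^d$ is a polytope, possibly empty, for every $R>0$.*

Such a set is closed. Every polyhedron, including $\mathbb R^d$, is locally polyhedral. We recall three known results.

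**Proposition 1** ([6]; [17, Theorems 10.2 and 20.5]) *An lsc convex function that is finite on a locally polyhedral set is continuous relative to that set.*

**Proposition 2** ([3, Corollary 1]) *Let $F:\mathbb R^n\times\mathbb R^m\to[0,+\infty]$ be Borel, and let each $F(p,\cdot)$ have compact sublevel sets. Then $p\mapsto\min F(p,\cdot)$ is Borel, and a minimizer can be chosen as a Borel function of $p$ where the minimum is finite.*

**Proposition 3** (Lévy; [19, Theorem 12.15]) *Let $(\mathcal F^k)$ be a filtration and $B_k\in\mathcal F^{k+1}$. Almost surely, only finitely many $B_k$ occur if and only if $\sum_k\mathbb P(B_k\mid\mathcal F^k)<+\infty$.*

### 2.1 Optimization model

The noise $\xi=(\xi_0,\dots,\xi_{T-1})$ has an arbitrary law $\mu$ on $\Xi=(\mathbb R^q)^T$, and $\mathbb E$ denotes integration with respect to $\mu$. A scenario $w\in\Xi$ has history $w_{<t}=(w_0,\dots,w_{t-1})$ at time $t$. We fix a Borel version of the conditional law of $\xi_t$ given this history, and write $\mathbb E_t$ for integration in $w_t$ against it. The argument $w$ is often omitted.

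A control is a sequence of Borel functions $U_t$ of $(w_0,\dots,w_t)$ with values in $\mathbb R^p$, where $p$ may depend on $t$. Given $x_0\in\mathbb R^d$, the problem is
$$\min_U\ J(U):=\mathbb E\Big[\sum_{t=0}^{T-1}c_t(X_t,U_t)+\Phi_T(X_T)\Big],\qquad X_0=x_0,\quad X_{t+1}=f_t(X_t,U_t). \tag{2}$$

**Assumption 1** *For $t=0,\dots,T-1$:*

1. *The functions $f_t(x,u,w)$, $c_t(x,u,w)$ and $\Phi_T(x,w)$ are Borel, and the first two depend on $w$ only through $(w_0,\dots,w_t)$.*
2. *For each $w$, $f_t$ is affine in $(x,u)$, and $c_t$ and $\Phi_T$ are convex and lsc with values in $[0,+\infty]$.*
3. *For each $w$ and $R$, the set $\{(x,u): |x|\le R,\ c_t(x,u,w)\le R\}$ is bounded.*
4. *Some control has a finite cost.*

This assumption is in force throughout.

**Remark 1** Constraints are expressed by infinite costs. A cost with an integrable lower bound is made nonnegative by subtracting that bound. We speak of the *independent case* when the $\xi_t$ are independent, $c_t$ and $f_t$ depend on $w_t$ only, and $\Phi_T$ does not depend on $w$. This is the setting of [2].

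Let $\mathcal C_t$ be the set of Borel functions $V(x,w)$ with values in $[0,+\infty]$ that are convex and lsc in $x$ and depend on $w$ only through $w_{<t}$. For $V\in\mathcal C_{t+1}$ and $\sigma\in(0,+\infty]$, define
$$q_t^\sigma(V)(x,w):=\min_{z,u}\big\{c_t(z,u,w)+V(f_t(z,u,w),w)+\sigma|z-x|\big\},\qquad \Gamma_t^\sigma(V)(x):=\mathbb E_t\big[q_t^\sigma(V)(x)\big]. \tag{3}$$
The value $\sigma=+\infty$ forces $z=x$ and gives the Bellman operator $\Gamma_t:=\Gamma_t^\infty$. Finite values give the regularization used by Zhang and Sun [20].

**Proposition 4** *Let $V\in\mathcal C_{t+1}$.*

1. *The function $q_t^\sigma(V)$ is Borel, is convex and lsc in $x$, and has a Borel minimizer where it is finite. The function $\Gamma_t^\sigma(V)$ belongs to $\mathcal C_t$ and is nondecreasing in $V$ and in $\sigma$.*
2. *If $\sigma<+\infty$, each $\Gamma_t^\sigma(V)(\cdot,w)$ is either identically $+\infty$, or finite and $\sigma$-Lipschitz.*
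3. *If $V^k\uparrow V$ in $\mathcal C_{t+1}$, then $\Gamma_t^\sigma(V^k)\uparrow\Gamma_t^\sigma(V)$.*

*Proof* The objective in (3) is convex and lsc in $(x,z,u)$. By item 3 of Assumption 1, its sublevel sets in $(z,u)$ are bounded, uniformly for bounded $x$. Its minimum is therefore convex and lsc in $x$. Proposition 2 and Fatou's lemma give the rest of item 1.

Item 2 follows from $q_t^\sigma(V)(x)\le q_t^\sigma(V)(x')+\sigma|x-x'|$.

For item 3, suppose $q_t^\sigma(V^k)(x,w)\le a<+\infty$ for all $k$. The sublevel sets of the objectives at height $a$ are nonempty, compact and nested. They have a common point, so $q_t^\sigma(V)(x,w)\le a$. Monotone convergence concludes. ∎

The Bellman functions are $V_T^*=\Phi_T$ and $V_t^*=\Gamma_t(V_{t+1}^*)$. We put $q_t^*:=q_t^\infty(V_{t+1}^*)$. Every control and every $V\in\mathcal C_{t+1}$ satisfy
$$\mathbb E\big[c_t(X_t,U_t)+V(X_{t+1})\big]\ge\mathbb E\big[\Gamma_t(V)(X_t)\big]. \tag{4}$$
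Applying (4) successively with $V=V^*_{t+1}$ gives $J(U)\ge V_0^*(x_0)$, so $V_0^*(x_0)$ is finite. Equality holds if and only if each $U_t$ is almost surely a minimizer in $q_t^*(X_t)$. Hence optimal controls exist. Each optimal control $U^*$, with states $X^*$, satisfies
$$\mathbb E\big[c_t(X^*_t,U^*_t)+V^*_{t+1}(X^*_{t+1})\big]=\mathbb E\big[V_t^*(X^*_t)\big]<+\infty. \tag{5}$$

The sets of attainable states are
$$A_0=\{x_0\},\qquad A_{t+1}=\{f_t(x,u,w): x\in A_t,\ w\in\Xi,\ c_t(x,u,w)<+\infty\}.$$

## 3 The SDDP algorithm

Both algorithms keep models $V_t^k\in\mathcal C_t$, with $V_T^k=\Phi_T$. For $t<T$, the initial model is any finite function with $V_t^0\le\Gamma_t(V_{t+1}^0)$, for instance $0$. The affine initialization of [2] is covered as well: its state sets are compact, so one can add a large constant to $\Phi_T$ and take positive parts without changing any decision.

At iteration $k$, the simulation along a scenario $w$ uses penalties $\sigma_t^k$ that depend on $w$ only through $w_{<t}$. It starts from $X_0^k=x_0$, picks
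$$(Z_t^k,U_t^k)\ \text{ a minimizer in }\ q_t^{\sigma_t^k}(V_{t+1}^k)(X_t^k,w),\qquad\text{and sets}\quad X_{t+1}^k=f_t(Z_t^k,U_t^k,w). \tag{6}$$
If the minimum is $+\infty$, it sets $(Z_t^k,U_t^k)=(X_t^k,0)$ and continues from a point of $A_{t+1}$ fixed in advance.

This defines $X_t^k(w)$ for every $w$, although the algorithm simulates only one scenario $W^{k+1}$. The drawings $W^1,W^2,\dots$ are independent, with a common law $\nu$ on $\Xi$. The *trial states* are $x_t^k:=X_t^k(W^{k+1})$. A *cut* at time $t$ is a function affine in $x$ whose coefficients depend on $w$ only through $w_{<t}$.

**Algorithm 1** *Fix nonnegative tolerances $\varepsilon_k\to0$. For $k=0,1,\dots$:*

- *Simulation pass: draw $W^{k+1}$ and compute the trial states, with $\sigma_t^k=+\infty$.*
- *Optimization pass: for $t=T-1,\dots,0$, choose a cut $\ell_t^k\le\Gamma_t(V_{t+1}^{k+1})$ such that*
$$\ell_t^k(x_t^k,w)\ge\Gamma_t(V_{t+1}^k)(x_t^k,w)-\varepsilon_k \tag{7}$$
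*for all $w$ at which the right side is finite, and set $V_t^{k+1}=\max(V_t^k,\ell_t^k)$.*

In the independent case the models and cuts can be taken independent of $w$. Tangents of $\Gamma_t(V_{t+1}^k)$ then give the algorithm SDDP-RIMA of [2], and tangents of $\Gamma_t(V_{t+1}^{k+1})$ give the usual backward pass. For a Markov problem the coefficients need only depend on $w_{t-1}$. When $\varepsilon_k>0$, (7) can be met even if there is no subgradient at $x_t^k$.

**Algorithm 2** *Fix nonnegative integers $n_k\to\infty$ and put $\Sigma_k=\{1,2,4,\dots,2^{n_k}\}$. For $k=0,1,\dots$:*

- *Simulation pass: draw $W^{k+1}$ and compute the trial states, taking for $\sigma_t^k$ the largest $\sigma\in\Sigma_k$ such that*
$$\Gamma_t^\sigma(V_{t+1}^k)(X_t^k)\le V_t^k(X_t^k)+1/\sigma, \tag{8}$$
*or $\sigma_t^k=1/(1+|X_t^k|)$ if there is none.*
- *Optimization pass: for $t<T$ and $\sigma\in\Sigma_k$, let $\ell_t^{k,\sigma}(\cdot,w)$ be a tangent of $\Gamma_t^\sigma(V_{t+1}^k)(\cdot,w)$ at $x_t^k$, or $0$ if this function is infinite. Set $V_t^{k+1}=\max\big(V_t^k,\max_{\sigma\in\Sigma_k}\ell_t^{k,\sigma}\big)$.*

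Thus the simulation uses the largest penalty for which the current model is still accurate. The sequence $n_k$ may grow at any speed.

Let $\mathbb P$ be the law of the drawings and $\mathcal F^k$ the $\sigma$-field generated by $W^1,\dots,W^k$. Ties may be broken by any rule such that $(Z_t^k,U_t^k)$ is a Borel function of $(W^1,\dots,W^k,w_0,\dots,w_t)$, and the coefficients of the new cuts are Borel functions of $(W^1,\dots,W^{k+1},w_{<t})$.

**Assumption 2** *The law of $(w_0,\dots,w_{T-2})$ under $\mu$ is absolutely continuous with respect to its law under $\nu$.*

## 4 Convergence analysis

The analysis has two parts. We first show that the trial states accumulate wherever the states of almost any fixed scenario accumulate (Proposition 6), so that the error in the Bellman equation vanishes there (Proposition 7). A backward induction based on Fatou's lemma then compares the models with the true Bellman functions (Proposition 8). It uses neither the continuity nor the convergence of the policies. Cluster points of the iterates also underlie the proofs for finite trees in [1,7].

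The next assumption concerns Algorithm 1 only.

**Assumption 3** *For $t=1,\dots,T-1$ there is a closed convex set $K_t\supset A_t$ such that:*

1. *for $\mu$-almost every $w$, $V_t^*(\cdot,w)$ is finite on $K_t$;*
2. *either (a) $K_t$ is locally polyhedral, or (b) $\mathbb P$-almost surely and for $\mu$-almost every $w$, the functions $V_t^k(\cdot,w)$ and $\Gamma_t(V_{t+1}^k)(\cdot,w)$ are Lipschitz on each bounded subset of $K_t$, uniformly in $k$.*

We put $K_0=\{x_0\}$, which satisfies item 1 and (a).

**Remark 2** Item 1 is a relatively complete recourse condition. A compact convex locally simplicial set is a finite union of simplices, hence a polytope, so (a) covers the domains of [2]. Condition (a) also holds when $V_t^*$ is finite everywhere. In the independent case it holds when $A_t$ lies in a compact subset of the relative interior of $\operatorname{dom}V_t^*$. Condition (b) is a local form of the customary Lipschitz hypothesis.

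Until the end of Section 4.1, Assumption 2 holds and we run either Algorithm 1 under Assumption 3, or Algorithm 2.

**Proposition 5** *For $t<T$, the models are finite and satisfy $V_t^k\le\Gamma_t(V_{t+1}^k)\le V_t^*$. They increase to functions $V_t^\sharp\in\mathcal C_t$ with $V_t^\sharp\le\Gamma_t(V_{t+1}^\sharp)\le V_t^*$, where $V_T^\sharp=\Phi_T$.*

*Proof* In both algorithms, each cut of iteration $k$ lies below $\Gamma_t(V_{t+1}^{k+1})$. By induction on $k$ and monotonicity, so does $V_t^k$. This gives the first inequality. The bound by $V_t^*$ follows by backward induction on $t$. Proposition 4 lets us pass to the limit. ∎

For $t<T$, let $S_t$ be the set of cluster points of the trial states $(x_t^k)_k$.

**Proposition 6** *$\mathbb P$-almost surely, for $\mu$-almost every $w$, every cluster point of $(X_t^k(w))_k$ belongs to $S_t$.*

*Proof* Let $B$ be an open ball with rational center and radius. Since $W^{k+1}$ is independent of $\mathcal F^k$,
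$$\mathbb P(x_t^k\in B\mid\mathcal F^k)=\nu\{w:X_t^k(w)\in B\}.$$
By Proposition 3, almost surely, these numbers are summable for every such ball that the trial states visit finitely often. For such a ball, the Borel–Cantelli lemma shows that $X_t^k(w)\in B$ only finitely often, for $\nu$-almost every $w$. This property involves only $w_0,\dots,w_{T-2}$, so it holds for $\mu$-almost every $w$.

There are countably many balls, and each point outside $S_t$ lies in one that the trial states visit finitely often. ∎

We now fix a realization of the drawings for which Proposition 6 holds, as well as (b) where it is assumed. For the rest of the analysis, "almost every" and "in probability" refer to $\mu$. Define the value of the subproblem and the residual by
$$m_t^k:=q_t^{\sigma_t^k}(V_{t+1}^k)(X_t^k),\qquad r_t^k:=\Big(\Gamma_t^{\sigma_t^k}(V_{t+1}^k)(X_t^k)-V_t^k(X_t^k)\Big)^+.$$
Since $X_t^k$ and $\sigma_t^k$ depend only on $w_{<t}$,
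$$\mathbb E_t[m_t^k]\le V_t^k(X_t^k)+r_t^k. \tag{9}$$

**Proposition 7** *For almost every $w$ and each $t<T$, we have $\sigma_t^k\to+\infty$ and $r_t^k\to0$ along every subsequence on which $X_t^k(w)$ is bounded.*

*Proof* It suffices to treat a subsequence on which $X_t^k(w)$ converges to a point $x$. By Proposition 6, $x_t^j\to x$ along some other subsequence.

*Algorithm 1.* All these points lie in $K_t$. For almost every $w$, the functions $V_t^\sharp$ and $\Gamma_t(V_{t+1}^\sharp)$ are finite on $K_t$. They are continuous relative to $K_t$: in case (a) by Proposition 1, used as in [2], and in case (b) as limits of locally equi-Lipschitz functions. By (7),
$$V_t^\sharp(x_t^j)\ge\Gamma_t(V_{t+1}^j)(x_t^j)-\varepsilon_j.$$
Using (1) and Proposition 4, we obtain, with $\sigma=+\infty$,
$$V_t^\sharp(x)\ge\Gamma_t^\sigma(V_{t+1}^\sharp)(x). \tag{10}$$

*Algorithm 2.* Fix a power of two $\sigma\ge1$. By (5), $V_t^*(\cdot,w)$ is finite somewhere, for almost every $w$. Then $\Gamma_t^\sigma(V_{t+1}^j)$ and $\Gamma_t^\sigma(V_{t+1}^\sharp)$ are finite and $\sigma$-Lipschitz. For large $j$,
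$$V_t^\sharp(x)\ge\ell_t^{j,\sigma}(x)\ge\Gamma_t^\sigma(V_{t+1}^j)(x_t^j)-\sigma|x-x_t^j|,$$
which gives (10) again.

In both cases $\Gamma_t^\sigma(V_{t+1}^k)\le\Gamma_t^\sigma(V_{t+1}^\sharp)$, and $\Gamma_t^\sigma(V_{t+1}^\sharp)(X_t^k)$ converges to the finite value $\Gamma_t^\sigma(V_{t+1}^\sharp)(x)$. Hence (1) and (10) yield
$$\limsup_k\big[\Gamma_t^\sigma(V_{t+1}^k)(X_t^k)-V_t^k(X_t^k)\big]\le\Gamma_t^\sigma(V_{t+1}^\sharp)(x)-V_t^\sharp(x)\le0.$$
For Algorithm 1 this is the claim. For Algorithm 2 it shows that each fixed $\sigma$ eventually passes the test (8). Therefore $\sigma_t^k\to+\infty$, and eventually $r_t^k\le1/\sigma_t^k$. ∎

### 4.1 Epi-convergence

The models need not epi-converge to $V_t^*$. The next result shows that the lower inequality of epi-convergence nevertheless holds along the simulated states.

**Proposition 8** *For almost every $w$, every $t\le T$ and every subsequence on which $X_t^k(w)\to x$, the following statements hold along that subsequence.*

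1. *$\liminf_k V_t^k(X_t^k)\ge V_t^*(x)$.*
2. *If $t<T$ and $m_t^k$ is bounded, then $Z_t^k\to x$ and $U_t^k$ is bounded. If moreover $U_t^k\to u$, then $X_{t+1}^k\to f_t(x,u)$ and*
$$\liminf_k m_t^k\ge c_t(x,u)+V_{t+1}^*(f_t(x,u)). \tag{11}$$
3. *If $t<T$, then $\liminf_k m_t^k\ge q_t^*(x)$.*

*Proof* We use backward induction on $t$. At time $T$, item 1 is the lower semicontinuity of $\Phi_T$.

Let $w$ satisfy Proposition 7 at time $t$ and item 1 at time $t+1$. A finite $m_t^k$ is a sum of three nonnegative terms:
$$m_t^k=c_t(Z_t^k,U_t^k)+V_{t+1}^k(X_{t+1}^k)+\sigma_t^k|Z_t^k-X_t^k|. \tag{12}$$
Suppose that $m_t^k$ is bounded. Then $Z_t^k\to x$ because $\sigma_t^k\to+\infty$, and $U_t^k$ is bounded by item 3 of Assumption 1. If $U_t^k\to u$, then $X_{t+1}^k\to f_t(x,u)$. Inequality (11) follows from the lower semicontinuity of $c_t$ and item 1 at time $t+1$. This proves item 2.

Item 3 is trivial if the lower limit is infinite. Otherwise, apply item 2 to a further subsequence on which this lower limit is attained and $U_t^k$ converges.

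The exceptional null set in item 3 does not depend on the subsequence. For almost every history $w_{<t}$, its section is null for the conditional law of $\xi_t$. Fix such a history, also satisfying Proposition 7, and a subsequence on which $X_t^k\to x$. Since $X_t^k$ does not depend on $w_t$, item 3 applies to this same subsequence for almost every $w_t$. By (9), $r_t^k\to0$ and Fatou's lemma,
$$\liminf_k V_t^k(X_t^k)\ge\liminf_k\mathbb E_t[m_t^k]\ge\mathbb E_t[q_t^*(x)]=V_t^*(x).$$
This is item 1 at time $t$. ∎

**Corollary 1** *We have $V_0^k(x_0)\uparrow V_0^*(x_0)$. For every optimal control and every $t<T$,*
$$0\le\mathbb E\big[V_t^*(X_t^*)-V_t^k(X_t^*)\big]\le V_0^*(x_0)-V_0^k(x_0), \tag{13}$$
*and $V_t^\sharp(X_t^*)=\Gamma_t(V_{t+1}^\sharp)(X_t^*)=V_t^*(X_t^*)$ almost everywhere.*

*Proof* The first claim follows from Proposition 5 and from Proposition 8 at $t=0$. By (4) and Proposition 5,
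$$\mathbb E\big[c_t(X_t^*,U_t^*)+V_{t+1}^k(X_{t+1}^*)\big]\ge\mathbb E\big[V_t^k(X_t^*)\big].$$
Subtracting this from (5) shows that the expectation in (13) is nonincreasing in $t$, which proves (13). For the last claim, let $k\to\infty$ and use Proposition 5. ∎

We say that *the optimal decisions are unique* if there is an optimal control such that, almost everywhere, each $U_t^*$ is the only minimizer in $q_t^*(X_t^*)$. This holds when the costs are strictly convex in $u$.

**Proposition 9** *If the optimal decisions are unique, then $U_t^k\to U_t^*$ and $X_t^k\to X_t^*$ in probability.*

*Proof* Let $H(t)$ be the statement that $X_t^k\to X_t^*$ and $V_t^k(X_t^k)\to V_t^*(X_t^*)$ in probability. Corollary 1 gives $H(0)$.

Assume $H(t)$. It suffices to extract from any subsequence a further one along which $U_t^k\to U_t^*$ and the limits in $H(t+1)$ hold almost everywhere. We first extract so that the limits in $H(t)$ hold almost everywhere.

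Put $m^*=q_t^*(X_t^*)$, which is integrable by (5). Item 3 of Proposition 8 and dominated convergence give $\mathbb E_t[(m^*-m_t^k)^+]\to0$ almost everywhere. Proposition 7 and (9) give $\limsup_k\mathbb E_t[m_t^k]\le V_t^*(X_t^*)=\mathbb E_t[m^*]$. Consequently, almost everywhere,
$$\mathbb E_t|m_t^k-m^*|=\mathbb E_t[m_t^k-m^*]+2\,\mathbb E_t[(m^*-m_t^k)^+]\to0.$$
Thus $m_t^k\to m^*$ in probability, and almost everywhere after another extraction.

By item 2 of Proposition 8, $U_t^k$ is then bounded, and (11) shows that each of its cluster points is a minimizer in $q_t^*(X_t^*)$. Hence $U_t^k\to U_t^*$ and $X_{t+1}^k\to X_{t+1}^*$. Finally, (12) and the lower semicontinuity of $c_t$ give
$$\limsup_k V_{t+1}^k(X_{t+1}^k)\le m^*-c_t(X_t^*,U_t^*)=V_{t+1}^*(X_{t+1}^*).$$
Item 1 of Proposition 8 gives the matching lower bound. ∎

A sequence $(x_0,u_0,\dots,u_{T-1},x_T)$ is *optimal along $w$* if, for all $t$, $u_t$ is a minimizer in $q_t^*(x_t,w)$ and $x_{t+1}=f_t(x_t,u_t,w)$.

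**Proposition 10** *Consider Algorithm 1 with every $K_t$ locally polyhedral. For almost every $w$, the sequence $(X^k(w),U^k(w))_k$ is bounded, and all its cluster points are optimal along $w$.*

*Proof* The polytopes $K_t\cap[-R,R]^d$, $R\in\mathbb N$, have countably many vertices in all. At each vertex $v$, $\mathbb E_t[q_t^*(v)]=V_t^*(v)$ is finite almost everywhere, and therefore so is $q_t^*(v)$. By convexity, $q_t^*(\cdot,w)$ is finite on $K_t$ for almost every $w$. By Proposition 1 it is continuous there.

Now $m_t^k\le q_t^*(X_t^k)$. If $X_t^k$ is bounded, then so are $m_t^k$, $U_t^k$ and $X_{t+1}^k$, and boundedness follows by induction. If $(X_t^k,U_t^k)\to(x,u)$ along a subsequence, (11) gives
$$c_t(x,u)+V_{t+1}^*(f_t(x,u))\le\lim_k q_t^*(X_t^k)=q_t^*(x).\qquad ∎$$

The next proof uses the telescoping of Bellman residuals found in [4,12].

**Proposition 11**

1. *For Algorithm 1, suppose that each $K_t$ is a polytope and that $\mathbb E[V_t^*(x)]<+\infty$ for $x\in K_t$. Then $J(U^k)\to V_0^*(x_0)$.*
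2. *For Algorithm 2, suppose that for each $t<T$ there is an integrable function $\bar X_t$ of $w_{<t}$ with $\mathbb E[V_t^*(\bar X_t)]<+\infty$. Then $Z_t^k-X_t^k\to0$ in probability, and*
$$\limsup_k\mathbb E\Big[\sum_t c_t(Z_t^k,U_t^k)+\Phi_T(X_T^k)\Big]\le V_0^*(x_0).$$

*In the independent case, both integrability conditions hold automatically.*

*Proof* The residuals have an integrable bound independent of $k$. In item 1 it is the sum of $V_t^*(v)$ over the vertices $v$ of $K_t$. In item 2 it is $1+|\bar X_t|+V_t^*(\bar X_t)$. Indeed $r_t^k\le1$ if some penalty passes (8), and otherwise
$$r_t^k\le V_t^*(\bar X_t)+\frac{|X_t^k-\bar X_t|}{1+|X_t^k|}.$$
Induction on $t$ in (9) and (12) now shows that each $m_t^k$ is integrable and that
$$\mathbb E\Big[\sum_t\big(c_t(Z_t^k,U_t^k)+\sigma_t^k|Z_t^k-X_t^k|\big)+\Phi_T(X_T^k)\Big]\le V_0^k(x_0)+\sum_t\mathbb E[r_t^k]. \tag{14}$$
The right side is bounded in $k$.

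Suppose that $(X_t^k)_k$ is tight, as it is for $t=0$. Proposition 7 gives $\sigma_t^k\to+\infty$ and $r_t^k\to0$ in probability, so $\mathbb E[r_t^k]\to0$. By (14), $Z_t^k-X_t^k\to0$ in probability, and the sequences $Z_t^k$ and $c_t(Z_t^k,U_t^k)$ are tight. For each $R$, item 3 of Assumption 1 shows that
$$\sup_k\,|X_{t+1}^k|\,\mathbf 1\{|Z_t^k|\le R,\ c_t(Z_t^k,U_t^k)\le R\}$$
is a finite random variable. Thus $(X_{t+1}^k)_k$ is tight, and the argument applies at every time.

The right side of (14) therefore tends to $V_0^*(x_0)$. In item 1 the left side is $J(U^k)\ge V_0^*(x_0)$. In the independent case $V_t^*$ does not depend on $w$, and $\bar X_t$ can be any point of its domain. ∎

### 4.2 Counterexamples

**Proposition 12** *Let $K$ be a closed convex set that is not locally polyhedral. There is a deterministic problem with $T=2$ and $A_1\subset K=\operatorname{dom}V_1^*$, and a run of SDDP-RIMA on it, such that $V_0^*(x_0)=1$ and $V_0^k(x_0)=0$ for all $k$.*

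*Proof* Some set $P=K\cap[-R,R]^d$ has infinitely many extreme points. Let $\bar x$ be one of their accumulation points. We claim that every neighborhood of $\bar x$ contains a point $x\in K$ with an outer normal $n$ to $K$ such that $\langle n,\bar x-x\rangle<0$. This is a form of Klee's characterization of polyhedra [10], and we prove it directly.

Suppose the claim fails within distance $\eta$ of $\bar x$. Choose an extreme point $y\ne\bar x$ of $P$ so close to $\bar x$ that $y'=2y-\bar x$ lies in the cube and $|y'-\bar x|<\eta$. Let $x$ be the projection of $y'$ on $K$, and put $n=y'-x$. Then $|x-\bar x|<\eta$ and $n$ is normal to $K$ at $x$, so
$$|n|^2=2\langle n,y-x\rangle-\langle n,\bar x-x\rangle\le0.$$
Hence $y'\in P$, and $y$ is the midpoint of $\bar x$ and $y'$. This contradiction proves the claim.

At time $0$, let the next state be chosen at no cost in $\{x\in K:|x-\bar x|\le1\}$. Take $c_1=1+\delta_K(x)+|u|^2$ and $\Phi_2=0$, so that $V_1^*=1+\delta_K$. Start from zero models.

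Suppose that $V_1^k$ vanishes near $\bar x$. The claim provides $x$ and $n$ with $|x-\bar x|\le 1$ and $V_1^k(x)=0$, so $x$ may be chosen as the trial state. For $\lambda>0$, the function $1+\lambda\langle n,\cdot-x\rangle$ is a tangent of $V_1^*$ at $x$. For large $\lambda$ it is negative at $\bar x$. With this cut, $V_1^{k+1}$ again vanishes near $\bar x$. Thus $0\le V_0^k\le\Gamma_0(V_1^k)=0$ for all $k$. ∎

This construction exploits the freedom left to the solver. Failure also occurs when there is no such freedom.

**Proposition 13** *There is a deterministic problem with $T=3$, $d=2$, compact constraint sets, relatively complete recourse and quadratic costs strongly convex in the control, on which SDDP-RIMA, initialized by tangents as in [2], behaves as follows. Every minimizer and every subgradient it uses is unique. Neither the lower bound nor the cost of the policy converges to the optimal value.*

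*Proof* Write $x=(a,s)$ and $\psi(a)=a^2+a^4/16$. At times $0,1,2$ the state is constrained to $K=\{a^2\le s\le4\}$. Take $x_0=(0,2)$ and $\Phi_3=0$.

- At time $0$, choose $x_1=u$ in $C=\{|a|\le\frac12,\ \psi(a)\le s\le1\}$, at cost $|u|^2$.
- At time $1$, choose $u\in[-1,1]$ at cost $a^2+u^2$, and keep $x_2=x_1$.
- At time $2$, choose $u\in\mathbb R$ with $a^2+u^2\le s$ at cost $(1-u)^2$, and set $x_3=0$.

On $K$ we have $V_2^*=\varphi:=\big((1-\sqrt{s-a^2})^+\big)^2$. Initialize with the tangent $V_2^0=0$ at $(0,2)$, the tangent $V_1^0=-1-2a$ at $(-1,2)$, and the tangent $V_0^0$ at $x_0$.

Put $a_n=-(-\frac12)^n$, $y_n=(a_n,\psi(a_n))$ and $b_n=a_n^2/4$. The point $y_n$ is interior to $K$, and the unique tangent of $\varphi$ there is
$$\lambda_n(a,s)=(1-b_n)\Big(1-\frac{s-a^2+(a-a_n)^2}{b_n}\Big).$$
It is negative at every point of $K$ with $|a-a_n|\ge\frac34|a_n|$. These points include the origin and all $y_m$ with $m>n$.

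We show by induction that
$$V_1^k=\max_{0\le n\le k}(2a_na-a_n^2),\qquad V_2^k=\max(0,\lambda_1,\dots,\lambda_k),\qquad x_1^k=x_2^k=y_{k+1}.$$
Assume the first two formulas at iteration $k$. The subproblem at time $0$ takes $s=\psi(a)$ and minimizes $\gamma(a)+V_1^k$, where $\gamma(a)=a^2+\psi(a)^2$. The function $\gamma$ is strictly convex, and $|\gamma'(a)|\le4|a|$ for $|a|\le\frac12$.

For $k=0$ the derivative $\gamma'-2$ is nonpositive, so the minimizer is $a_1=\frac12$. For $k\ge1$, $V_1^k$ has a kink at $(a_{k-1}+a_k)/2=a_{k+1}$, with slopes $2a_{k-1}$ and $2a_k$. The interval between these slopes contains $[-4|a_{k+1}|,4|a_{k+1}|]$, so the minimizer is $a_{k+1}$.

Near $y_{k+1}$ we have $V_2^k=0$, hence $\Gamma_1(V_2^k)=a^2$. The new cuts are therefore $2a_{k+1}a-a_{k+1}^2$ and $\lambda_{k+1}$, which completes the induction.

It follows that $V_0^k(x_0)\le\Gamma_0(V_1^k)(x_0)\le V_1^k(0,0)\le0$. The optimal value is the minimum over $C$ of $2a^2+s^2+\varphi$. It is positive because $\varphi(0,0)=1$, and it is at most the value $5/16$ taken at $(0,\frac14)$. The cost of the decision $y_k$ tends to $1$. ∎

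The slopes of the cuts $\lambda_n$ are unbounded, so this example lies outside the hypotheses of [2].

**Proposition 14** *Suppose that for some $s\le T-2$ the law of $w_s$ under $\mu$ is not absolutely continuous with respect to its law under $\nu$. There is a problem satisfying Assumption 3 with $K_t=\mathbb R$ on which Algorithm 1, with zero initial models and $\varepsilon_k=0$, almost surely has $V_0^k(x_0)=0<V_0^*(x_0)$ for all $k$.*

*Proof* Take a Borel set $D$ with $\mu(w_s\in D)>0=\nu(w_s\in D)$. Let $f_s=\mathbf 1_D(w_s)$ and $c_{s+1}=x^2+u^2$. Let all other dynamics be $0$, all other stage costs be $u^2$, and $\Phi_T=0$. Almost surely, every trial state at time $s+1$ is $0$, where the tangent of $x^2$ vanishes. All models therefore remain zero, while $V_0^*(x_0)=\mu(w_s\in D)$. ∎

### 4.3 Main results

**Theorem 1** *Let Assumptions 1 and 2 hold. Run either Algorithm 1 under Assumption 3, or Algorithm 2 with no further assumption. Then, $\mathbb P$-almost surely:*

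1. *The lower bound $V_0^k(x_0)$ increases to the optimal value of (2).*
2. *Along the states $X^*$ of every optimal control, $V_t^k(X_t^*)\to V_t^*(X_t^*)$ in $L^1(\mu)$, and $V_t^\sharp(X_t^*)=\Gamma_t(V_{t+1}^\sharp)(X_t^*)=V_t^*(X_t^*)$ holds $\mu$-almost everywhere for $t<T$.*
3. *If the optimal decisions are unique, $(X^k,U^k)$ converges to $(X^*,U^*)$ in $\mu$-probability. In particular the distributions of the states converge to the optimal ones.*
4. *For Algorithm 1 with every $K_t$ locally polyhedral, and for $\mu$-almost every $w$, the sequence $(X^k(w),U^k(w))_k$ is bounded and all its cluster points are optimal along $w$. In this case the convergence in item 3 holds $\mu$-almost everywhere.*

*Proof* Items 1 and 2 are Corollary 1, and item 3 is Proposition 9. Item 4 is Proposition 10, together with the fact that under uniqueness $(X^*(w),U^*(w))$ is the only sequence optimal along $w$, for almost every $w$. ∎

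Say that Algorithm 1 *converges on a problem* if $V_0^k(x_0)\to V_0^*(x_0)$ almost surely for every permitted initialization and choice of tolerances, minimizers and cuts.

**Theorem 2**

1. *A nonempty closed convex set $K$ is locally polyhedral if and only if Algorithm 1 converges on every problem satisfying Assumptions 1 and 2 and item 1 of Assumption 3 with $K_1=\dots=K_{T-1}=K$.*
2. *Product laws $\mu$ and $\nu$ satisfy Assumption 2 if and only if Algorithm 1 converges on every problem with these laws that satisfies Assumptions 1 and 3.*

*Proof* Theorem 1 gives both direct implications. The converse in item 1 is Proposition 12. For product laws, Assumption 2 amounts to absolute continuity of each of the first $T-1$ marginals, so the converse in item 2 is Proposition 14. ∎

**Remark 3** The other convergence statements of [2, Theorem 1] follow from monotonicity. Wherever $q_t^*(x,w)$ is finite, the objectives of the unpenalized subproblems increase, hence epi-converge, and their minimizers cluster at minimizers of the limit [18, Proposition 7.4 and Theorem 7.33].

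That theorem also states the limiting Bellman equation on all of $\operatorname{dom}V_t^*$. This has to be read almost everywhere for the limiting state distribution, as in [2, Corollary 1]. For instance, if $X_1$ is forced to be $0$, $V_1^*(x)=x^2$ on $[-1,1]$, $T=2$ and $V_1^0=0$, then exact cuts give $V_1^\sharp=0$.

## 5 Conclusion

Under Assumptions 1 and 2 and relatively complete recourse, local polyhedrality of the state sets guarantees the convergence of SDDP, whatever the law of the noise and however large the cuts. No other closed convex state set gives this guarantee. The example of Proposition 13 shows that the obstruction is not only a matter of tie-breaking, although it relies on the order of updates in SDDP-RIMA.

Algorithm 2 needs no condition on recourse or on the state sets. In exchange it solves several penalized subproblems at each state, and its simulated trajectories may violate the dynamics. The violation tends to zero in probability under the hypothesis of Proposition 11.

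As in [2], the expectations in the Bellman operators are taken as exact. With dependent noise the coefficients of the cuts are functions of the history, and we have not addressed their numerical representation.

## References

1. S. Ahmed, F.G. Cabral and B. Freitas Paulo da Costa. Stochastic Lipschitz dynamic programming. *Math. Program.*, 191:755–793, 2022.
2. K. Barty. A note on the convergence of the SDDP algorithm. Optimization Online, 2012.
3. L.D. Brown and R. Purves. Measurable selections of extrema. *Ann. Statist.*, 1:902–912, 1973.
4. Y. Efroni, N. Merlis, M. Ghavamzadeh and S. Mannor. Tight regret bounds for model-based reinforcement learning with greedy policies. *Advances in Neural Information Processing Systems*, 32, 2019.
5. M. Forcier and V. Leclère. Trajectory following dynamic programming algorithms without finite support assumptions. *J. Convex Anal.*, 30(3):951–999, 2023.
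6. D. Gale, V. Klee and R.T. Rockafellar. Convex functions on convex polytopes. *Proc. Amer. Math. Soc.*, 19:867–873, 1968.
7. P. Girardeau, V. Leclère and A.B. Philpott. On the convergence of decomposition methods for multistage stochastic convex programs. *Math. Oper. Res.*, 40(1):130–145, 2015.
8. V. Guigues. Convergence analysis of sampling-based decomposition methods for risk-averse multistage stochastic convex programs. *SIAM J. Optim.*, 26(4):2468–2494, 2016.
9. V. Guigues, A. Shapiro and Y. Cheng. Duality and sensitivity analysis of multistage linear stochastic programs. arXiv:1911.07080, 2019. (Penalties growing with the iterations, as in Algorithm 2, appear there for the dual of finitely supported linear problems.)
10. V. Klee. Some characterizations of convex polyhedra. *Acta Math.*, 102:79–107, 1959.
11. G. Lan. Complexity of stochastic dual dynamic programming. *Math. Program.*, 191:717–754, 2022.
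12. V. Leclère. SDDP has polynomial iteration complexity in the horizon. arXiv:2610.12713, 2026.
13. T. Pennanen and A.-P. Perkkiö. Dynamic programming and dimensionality in convex stochastic optimization and control. arXiv:2505.12787, 2025.
14. M.V.F. Pereira and L.M.V.G. Pinto. Multi-stage stochastic optimization applied to energy planning. *Math. Program.*, 52:359–375, 1991.
15. A.B. Philpott and V.L. de Matos. Dynamic sampling algorithms for multi-stage stochastic programs with risk aversion. *European J. Oper. Res.*, 218(2):470–483, 2012.
16. A.B. Philpott and Z. Guan. On the convergence of stochastic dual dynamic programming and related methods. *Oper. Res. Lett.*, 36:450–455, 2008.
17. R.T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
18. R.T. Rockafellar and R.J.-B. Wets. *Variational Analysis*. Springer, 1998.
19. D. Williams. *Probability with Martingales*. Cambridge University Press, 1991.
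20. S. Zhang and X.A. Sun. Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization. *Math. Program.*, 196:935–985, 2022.
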